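# The Price of Regularizing Without the Reward: A Fourth-Root Law for Certainty Equivalence Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount regularization, Dirichlet priors, and the state-action-specific method of Rathnam et al. (2023) all modify the estimated transition matrix without looking at the reward. We determine how well any such method can handle uneven data. Consider an MDP with $N$ states, two actions and effective horizon $H$, in which every state-action pair of an optimal policy has been observed at least $n$ times. Regularization that uses the reward achieves loss $\tilde O(\sqrt{H^3/n})$. We prove that without the reward, the best loss that can be guaranteed for all large $n$ is larger by a factor of $\min\{\sqrt H,N^{1/4}\}$, up to logarithms. The lower bound allows arbitrary data-dependent priors, state-action-specific discount factors and reward penalties. The upper bound is attained by an explicit weighted average transition matrix that requires no tuning.

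## 1 Introduction

A common way to plan from limited data is to estimate the transition matrix, regularize it, and treat the result as true. Rathnam et al. (2023) showed that a lower discount factor acts like a prior that is strongest where data are most plentiful. They proposed instead to choose the regularization weight separately at each state-action pair, by minimizing the mean squared error of the transition estimate. They also cautioned that an accurate estimate need not yield a good policy.

We ask how far this approach can be taken if the weights and the regularization matrix may be any functions of the data. We call such a regularizer *reward-blind*. The goal on uneven data is a loss that depends only on the number $n$ of observations of the optimal actions. We measure a method by its *price*, the factor by which its guaranteed loss exceeds $\sqrt{H^3/n}$.

Our main contribution is to identify the best possible price. For two actions, as in all the experiments of Rathnam et al., the results are as follows.

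| Class of regularizers | Best price | Where |
|---|---|---|
| Reward-blind, equal row sums, no penalty | infinite | Prop. 1 |
| All reward-blind regularizers | $\tilde\Theta(\min\{\sqrt H,N^{1/4}\})$ | Thms. 2 and 3 |
| Regularizers that may use the reward | $\tilde O(1)$ | Sec. 8 |

In terms of data, ignoring the reward costs a factor of $\min\{H,\sqrt N\}$.

For the lower bound, we first prove that every reward-blind regularizer is equivalent to a penalty that is affine in the value function. We then construct a grid in which no affine penalty suits both the rows and the columns. For the upper bound, we construct one regularization matrix that controls the variance of every optimal value function at once.

## 2 Related Works

Jiang et al. (2015) showed that a shorter planning horizon can reduce overfitting. Rathnam et al. (2023, 2024) connected this to priors through the weighted average form that we generalize. Hu et al. (2022) interpreted a lower discount factor as pessimism. These works analyze particular regularizers, whereas we optimize over all reward-blind ones.

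The need for pessimism under partial coverage is well established (Buckman et al., 2021; Jin et al., 2021; Rashidinejad et al., 2021), and Prop. 1 is a simple instance of it. Reward-blind pessimism appears in Hoeffding-type penalties and in models that penalize or halt at uncertain pairs (Yu et al., 2020; Kidambi et al., 2020). A penalty of order $H/\sqrt n$ per step has price $\tilde O(\sqrt H)$. Penalties based on the variance of the value function recover the minimax horizon dependence of Azar et al. (2013), but they use the reward (Yin and Wang, 2021; Li et al., 2024). To our knowledge, the literature has neither a reward-blind price below $\sqrt H$ nor a lower bound for this class beyond the minimax rate. We improve both sides until they meet.

Batra (2026) characterized the transition matrices that have the same optimal actions for every reward. Our Thm. 1 uses the same change of coordinates to describe how two inequivalent models differ. Like Batra, we probe a model with potential-based rewards (Ng et al., 1999).

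The upper bound borrows three ideas. The first is a covering policy obtained from optimal design (Kiefer and Wolfowitz, 1960; Li et al., 2023). The second is the use of entropy to control harmonic functions (Benjamini et al., 2015). The third is to bound a standard deviation by a linear function of the variance, as Lee and Oh (2025) do in online learning.

## 3 Background and Notation

**Markov Decision Process.** An MDP has a state space $S$ of size $N$, a finite action space $A$, a known reward $R(s,a)$, an unknown transition function $T$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. We normalize rewards to $[1,2]$, so values lie in $[H,2H]$. Rewards in $[0,1]$ are handled by adding one.

For a pair $x=(s,a)$, the row vector $T_x$ is the next-state distribution. We write $T_a$ and $T_\pi$ for the transition matrices of an action and of a policy, and $R_a$ for the reward vector of an action. The *gap* of a pair is $V^*(s)-Q^*(s,a)$. Unmarked norms are maximum norms, and functions of vectors act entrywise.

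**Data.** Each pair $x$ has a fixed count $c(x)\ge0$. We observe $c(x)$ draws from $T_x$, with all draws independent. The maximum likelihood estimate is $\hat T_x$. The counts have *coverage* $n$ if some deterministic optimal policy $\pi^*$ satisfies $c(s,\pi^*(s))\ge n$ for all $s$. Other pairs may have any counts.

**Certainty Equivalence.** The planner returns a deterministic policy $\hat\pi$ that is optimal in the model it is given. Ties may be broken using the data and the reward. Any internal randomness is treated as part of the data. Following Rathnam et al., we evaluate the policy in the true MDP by
$$\mathrm{Loss}=\frac1N\sum_s\big(V^*(s)-V^{\hat\pi}(s)\big).$$
A policy that selects a pair with gap $\Delta$ has loss at least $\Delta/N$.

## 4 A Common Form: Reward-Blind Regularization

**Definition 1.** A *reward-blind regularizer* maps the data to a pair $(\tilde T,b)$. Each $\tilde T_x$ is a nonnegative vector on $S$ with sum at most one, and each $b(x)$ is a real number. The planner uses transitions $\tilde T$, rewards $R-b$ and discount factor $\gamma$. Missing transition mass means termination.

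The map may depend on all the data and on $S$, $A$, $\gamma$ and the confidence level. It may not depend on $R$. The definition includes every weighted average
$$\tilde T_x=(1-\epsilon_x)\hat T_x+\epsilon_xT_{\mathrm{reg}}(x)\tag{1}$$
with data-dependent $\epsilon_x$ and $T_{\mathrm{reg}}$. Taking $T_{\mathrm{reg}}=0$ gives state-action-specific discount factors.

**Definition 2.** Fix $S$, $A$ and $\gamma$. A method has *price* $\kappa>0$ at level $\delta$ if there is an $n_0$ such that
$$\Pr\Big(\mathrm{Loss}>\kappa\sqrt{H^3/n}\Big)\le\delta$$
for every $T$, every $R$, every $n\ge n_0$, and all counts with coverage $n$.

One method must serve all large $n$. This is natural because coverage depends on the reward: the same data can cover the optimal policy well for one reward and poorly for another.

Discount regularization, Dirichlet posterior means, and the plug-in state-action-specific rule of Rathnam et al. all have $b=0$ and rows with equal sums. No such method has a finite price.

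**Proposition 1.** *Let $N=3$ and $|A|=2$. Suppose a reward-blind regularizer always outputs $b=0$ and rows with equal sums. For all $k,n\ge1$, there is an instance with coverage $n$, in which one suboptimal pair has count $k$, such that*
$$\mathrm{Loss}\ge\tfrac1{384}\min\big\{H,\sqrt{H^3/k}\big\}$$
*with probability at least $1/4$.*

The proof is in Appendix A. The bound does not decrease with $n$. Unequal row sums and penalties remove this obstacle, and the next two sections expose a second one that they cannot remove.

## 5 Equivalent Policy for Any Regularizer and an Affine Penalty

Let $A=\{0,1\}$. Given $T$ and $(\tilde T,b)$, put $B_a=I-\gamma T_a$ and $\tilde B_a=I-\gamma\tilde T_a$. These matrices are invertible. Define the affine map
$$\Gamma(V)=\tilde B_1\tilde B_0^{-1}(B_0V-b_0)+b_1-B_1V .$$
This map does not depend on the reward.

**Theorem 1.** *For every reward $R$ there is a vector $U$ with the following property. The MDP with transitions $T$ and rewards $(R_0,\;R_1-\Gamma(U))$ has optimal value $U$, and it has the same gaps as the model $(\tilde T,R-b)$. In particular, the two have the same optimal policies.*

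*Proof.* Let $\tilde V$ be the optimal value of the model and let $\Delta_a$ be its vector of gaps for action $a$. Then
$$R_a-b_a+\Delta_a=\tilde B_a\tilde V,\qquad \min\{\Delta_0,\Delta_1\}=0 .$$
Set $U=B_0^{-1}(R_0+\Delta_0)$. The equation for action 0 gives $\tilde V=\tilde B_0^{-1}(B_0U-b_0)$. Substituting into the equation for action 1, we obtain
$$R_0+\Delta_0=B_0U,\qquad R_1-\Gamma(U)+\Delta_1=B_1U.\tag{2}$$
Together with $\min\{\Delta_0,\Delta_1\}=0$, these are the Bellman optimality equations of the penalized MDP. ∎

The equivalence theorem of Rathnam et al. is a special case. If $T_a=(1-\epsilon)P_a+\epsilon\mathbf 1\mu$ for stochastic matrices $P_a$ and a distribution $\mu$, while $\tilde T_a=(1-\epsilon)P_a$ and $b=0$, then $\tilde B_1\tilde B_0^{-1}\mathbf 1=\mathbf 1$ and so $\Gamma=0$.

## 6 A Lower Bound for Every Reward-Blind Regularizer

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $N\ge10$, $|A|=2$ and $0<\delta\le1/100$, then every reward-blind regularizer with price $\kappa$ at level $\delta$ satisfies*
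$$\kappa\ge c_0\min\{\sqrt H,\,N^{1/4}\}\sqrt{\log(1/\delta)} .$$

### 6.1 Grid Environment

**Transitions.** Let $m=\lfloor\min\{H,\sqrt{N/10}\}\rfloor$ and $q=m/H$. Each cell $v=(i,j)$ of an $m\times m$ grid contains a *fork* state $f_v$ and two *rooms* $v^+$ and $v^-$. Each room consists of two states, its east door and its north door. The remaining states, at least $N/2$ of them, are *start states*. The transition function $T$ is as follows.

- At a start state, both actions lead to $f_{(1,1)}$.
- At $f_v$, both actions stay with probability $1-q$ and move to the east door of each of its two rooms with probability $q/2$.
- In a room, action 0 moves to the other door of that room.
- Action 1 moves from an east door to $f_{(i+1,j)}$ and from a north door to $f_{(i,j+1)}$. If that cell does not exist, it behaves like action 0.

**Rewards.** Call $\phi:S\to[0,1/2]$ *admissible* if $T_0\phi=\phi$ and $T_1\phi\le\phi$. The reward $R^\phi(s,a)=1+\phi(s)$ then has optimal value $V^\phi=H(1+\phi)$, and always taking action 0 is optimal.

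Let $\phi^{\mathrm{col}\,i}$ equal $1/3$ on the start states and on all cells with first coordinate at most $i$, and zero elsewhere. Define $\phi^{\mathrm{row}\,j}$ in the same way using the second coordinate. Both are admissible. For $v=(i,j)$, let
$$\phi^{v,\pm}=\tfrac12\big(\phi^{\mathrm{col}\,i}+\phi^{\mathrm{row}\,j}\big)\pm\tfrac16\big(\mathbf 1_{v^+}-\mathbf 1_{v^-}\big).$$
These are also admissible. They equal $1/3$ at $f_v$, take the values $1/2$ and $1/6$ in its two rooms, and equal $1/6$ in its east and north neighbors. The construction rests on the identity
$$\phi^{v,+}+\phi^{v,-}=\phi^{\mathrm{col}\,i}+\phi^{\mathrm{row}\,j}.\tag{3}$$

For the rewards on the left, the outcome of the fork matters greatly, so an uncertain action there needs a large penalty. For the rewards on the right, the outcome is irrelevant. An affine penalty must nevertheless be large for one of them.

### 6.2 Proof of Theorem 2

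There are five steps. (1) We choose the counts. (2) We show that $\Gamma$ is small. (3) We deduce that the planner follows a threshold rule at each fork. (4) We show that each threshold is too high for either the row or the column of its fork. (5) We add up the resulting losses along one row or column.

**(1)** For an integer $n$, define
$$\tau=\frac12\sqrt{\frac{\log(1/\delta)}{nq}},\qquad g=\frac{\gamma m\tau}{18},\qquad \eta=2N\kappa\sqrt{\frac{H^3}{n}},\qquad\theta=16NH\eta .$$
All four are proportional to $n^{-1/2}$. We can therefore fix $n\ge n_0$ so large that
$$\tau\le\tfrac12,\qquad g,\eta\le\tfrac14,\qquad\theta H\le\tfrac12,\qquad 2\theta H(2g+\theta H)\le g/3 .$$
Then fix an integer $M\ge n$ with $\kappa\sqrt{H^3/M}<g/N$. Give count $n$ to action 1 at every fork, and count $M$ to every other pair.

Unless stated otherwise, the data are drawn from $T$. Let $\Gamma$ be the random map of Sec. 5, formed from $T$ and the output of the regularizer.

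**(2)** For $\zeta\in\{-1,1\}^N$, let $V_\zeta=\frac32H\mathbf 1+\frac18\zeta$. For $a'\in\{0,1\}$, consider the reward
$$R^{\zeta,a'}(s,a)=(B_aV_\zeta)(s)-\eta\,\mathbf 1\{a\ne a'\}.$$
It lies in $[1,2]$, because the entries of $B_aV_\zeta$ lie in $[5/4,7/4]$. Action $a'$ is optimal everywhere, and the other action has gap $\eta$. Any mistake therefore costs at least $\eta/N>\kappa\sqrt{H^3/n}$. So with probability at least $1-2\delta$, the planner returns the correct constant policy for both values of $a'$.

Suppose it does. Under $R^{\zeta,0}$ we have $\Delta_0=0$, so Eq. 2 gives $U=V_\zeta$ and $\Delta_1=\eta\mathbf 1+\Gamma(V_\zeta)$. Under $R^{\zeta,1}$ we have $\Delta_1=0$. The two rewards differ by $\eta$ in norm, so the model's gaps differ by at most $2H\eta$. Hence $0\le\eta\mathbf 1+\Gamma(V_\zeta)\le2H\eta\mathbf 1$, and
$$\|\Gamma(V_\zeta)\|\le2H\eta .\tag{4}$$

Write $\Gamma(V_\zeta)(s)=\beta_s+\sum_y\beta_{sy}\zeta_y$. Let $\mathcal E$ be the event that all these coefficients have absolute value at most $2H\eta$. If $|\beta_s|>2H\eta$, then Eq. 4 fails for at least one of $\zeta$ and $-\zeta$. If $|\beta_{sy}|>2H\eta$, it fails for at least one of any two sign vectors that differ only at $y$. So outside $\mathcal E$, Eq. 4 fails for at least half of all $\zeta$. Averaging over $\zeta$ gives $\Pr(\mathcal E^c)\le4\delta$.

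On $\mathcal E$, the map $\Gamma$ is $\theta$-Lipschitz on $\mathbb R^N$. Moreover, every admissible $\phi$ satisfies
$$\|\Gamma(V^\phi)\|\le2H\eta+\theta H/2\le\theta H .$$

**(3)** Assume $\mathcal E$. Let $\phi$ be admissible, and obtain a reward from $R^\phi$ by adding bonuses $w_v\in[0,2g]$ to action 1 at the forks. Let $U$ be the vector from Thm. 1. It is the optimal value under $T$ of a reward within $2g+\|\Gamma(U)\|$ of $R^\phi$. Thus
$$\|U-V^\phi\|\le H\big(2g+\theta H+\theta\|U-V^\phi\|\big).$$
This gives $\|U-V^\phi\|\le2H(2g+\theta H)$, and so $\|\Gamma(U)-\Gamma(V^\phi)\|\le g/3$.

The two actions at a fork have the same row of $T$. By Thm. 1, the planner therefore chooses between them by comparing $w_v$ with $\Gamma(U)(f_v)$. Writing $\Gamma_v(\phi)=\Gamma(V^\phi)(f_v)$, we conclude that
$$\hat\pi(f_v)=0\ \Rightarrow\ \Gamma_v(\phi)\ge w_v-\tfrac g3,\qquad \hat\pi(f_v)=1\ \Rightarrow\ \Gamma_v(\phi)\le w_v+\tfrac g3.\tag{5}$$

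**(4)** Fix $v=(i,j)$. Let $R^{v,\pm}$ be the reward of $\phi^{v,\pm}$ with a bonus of $2g$ at $(f_v,1)$. Let $T^{v,\pm}$ agree with $T$ except that $(f_v,1)$ enters room $v^\pm$ with probability $q(1-\tau)/2$ and room $v^\mp$ with probability $q(1+\tau)/2$.

In the MDP $(T^{v,\pm},R^{v,\pm})$, always taking action 0 is optimal, and $(f_v,1)$ has gap $\gamma Hq\tau/6-2g=g$. The counts thus have coverage $M$. Let $F^\pm$ be the event that the planner, given $R^{v,\pm}$, takes action 1 at $f_v$. By the choice of $M$, this event has probability at most $\delta$ when the data come from $T^{v,\pm}$.

For one observation of $(f_v,1)$, the chi-square divergence of $T$ from $T^{v,\pm}$ is
$$\frac{q\tau^2}{1-\tau^2}\le\frac{\log(1/\delta)}{3n}.$$
The likelihood ratio of the whole data set therefore has second moment at most $\delta^{-1/3}$ under $T^{v,\pm}$. By Cauchy–Schwarz, $\Pr(F^\pm)\le(\delta\cdot\delta^{-1/3})^{1/2}=\delta^{1/3}$ under $T$.

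So with probability at least $1-4\delta-2\delta^{1/3}\ge1/2$, the event $\mathcal E$ holds and neither $F^+$ nor $F^-$ does. In that case Eq. 5 gives $\Gamma_v(\phi^{v,\pm})\ge5g/3$ for both signs. Since $\Gamma_v$ is affine, Eq. 3 gives
$$\max\big\{\Gamma_v(\phi^{\mathrm{col}\,i}),\ \Gamma_v(\phi^{\mathrm{row}\,j})\big\}\ge5g/3.\tag{6}$$

For each line $\Lambda$, meaning a row or a column, let $R^\Lambda$ be the reward of $\phi^\Lambda$ with a bonus of $g$ on action 1 at each of the $m$ forks of $\Lambda$. Let $Z_\Lambda$ count the forks of $\Lambda$ at which the planner, given $R^\Lambda$, declines the bonus.

By Eq. 5, accepting the bonus at $f_v$ on $\mathcal E$ requires $\Gamma_v(\phi^\Lambda)\le4g/3$. By Eq. 6, each cell is therefore counted by its row or its column with probability at least $1/2$. There are $m^2$ cells and $2m$ lines, so some fixed line has $\mathbb EZ_\Lambda\ge m/4$. Since $Z_\Lambda\le m$, this line satisfies $\Pr(Z_\Lambda\ge m/8)\ge1/8$.

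**(5)** Any route from a start state to $f_v$, where $v=(i,j)$, passes through $i+j-2$ earlier forks. Their holding times are independent and geometric with parameter $q$, whatever the actions. The route also spends at least $1+(i-1)+2(j-1)$ steps outside forks, and a fork cannot be re-entered once it is left. The expected discounted number of visits to $f_v$ is thus at most
$$d_v=\gamma^{\,i+2j-2}\Big(\frac{\gamma m}{1+\gamma m}\Big)^{i+j-2}\frac{H}{1+\gamma m}.$$
The three factors are at least $\gamma^{3H}\ge1/64$, $e^{-4}$ and $H/(2m)$. Hence $d_v\ge c_1H/m$ with $c_1=1/(128e^4)$.

Consider the policy that goes directly to the first cell of $\Lambda$, follows $\Lambda$ without delay while taking every bonus, and remains in the last room it enters. It attains $d_v$ for every $v\in\Lambda$, and it always receives the largest base reward, $4/3$. From each start state, the planner's policy therefore loses at least $gd_v$ for each bonus it declines. Since at least half of the states are start states, with probability at least $1/8$,
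$$\mathrm{Loss}\ge\frac12\cdot\frac m8\cdot\frac{c_1gH}{m}\ge\frac{c_1}{1152}\sqrt{\frac{mH^3\log(1/\delta)}{n}} .$$
This instance has coverage $n$, and $1/8>\delta$. Therefore $\kappa\ge(c_1/1152)\sqrt{m\log(1/\delta)}$. The theorem follows because $m\ge\min\{H,\sqrt N\}/7$. ∎

## 7 State-Action-Specific Regularization at the Optimal Price

Regularizing toward a vector $\mu_x$ penalizes the pair $x$ in proportion to $(\hat T_x-\mu_x)V$. We want this linear expression to control the variance of $V$ for every reward, while having a small sum along every policy. We construct such vectors first and then choose the weights.

### 7.1 Regularization Matrix

Let $\mathcal X$ be a set of $J$ pairs that contains at least one pair for each state. Let $P_x$ be a distribution on $S$ for each $x\in\mathcal X$. Define
$$\mathcal V=\{V\in[0,2H]^N:\ V(s)\ge\gamma P_{(s,a)}V\text{ for all }(s,a)\in\mathcal X\}.$$
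For a nonnegative function $d$ on $\mathcal X$, write $\bar d(s)=\sum_ad(s,a)$ and $\rho_d=\bar d-\gamma\sum_xd(x)P_x$. Let $\mathcal D$ be the polytope of those $d$ for which $\rho_d$ is a probability vector. Every $d\in\mathcal D$ has total mass $H$. The polytope contains the discounted visit counts under $P$ of every policy that uses pairs in $\mathcal X$, from every initial state.

**Lemma 1.** *Let $L\ge\log(eHJ)$ and $m=\min\{H,\sqrt{JL}\}$. There are nonnegative vectors $\mu_x$ with sum at most one, and numbers $\omega_x\in[0,8H^2]$, such that*
$$\ell_x(V)=8H(P_x-\mu_x)V+\omega_x$$
*satisfies the following for all $V\in\mathcal V$, $x\in\mathcal X$ and $d\in\mathcal D$:*
$$\mu_xV\le P_xV,\qquad \mathrm{Var}_{P_x}(V)\le\ell_x(V),\qquad\sum_{x}d(x)\ell_x(V)\le32H^2m .$$

*Proof.* If $m=H$, take $\mu_x=P_x$ and $\omega_x=H^2$. Otherwise there are five steps. (1) We record a telescoping inequality. (2) We choose a covering policy. (3) We build candidate vectors from its Green function. (4) We bound their cost along that policy. (5) We use the candidates at well-covered pairs and constants at the others.

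**(1)** Let $\psi$ be concave and nondecreasing on $[0,F]$, with $\psi(0)=0$. Suppose that $d\in\mathcal D$ and $f\in[0,F]^N$ satisfy $\gamma\sum_ad(s,a)P_{(s,a)}f\le\bar d(s)f(s)$ for all $s$. Jensen's inequality, with weight $1-\gamma$ on the point zero, gives
$$\gamma\sum_ad(s,a)\psi(P_{(s,a)}f)\le\bar d(s)\psi(f(s)).$$
Sum over $s$, subtract $\gamma\sum_xd(x)P_x\psi(f)$, and use $\gamma\ge1/2$ to obtain
$$\sum_xd(x)\big[\psi(P_xf)-P_x\psi(f)\big]\le2\rho_d\psi(f)\le2\psi(\rho_df).\tag{7}$$
With $\psi(t)=t(4H-t)$ and $F=2H$, this is the familiar total variance bound
$$\sum_xd(x)\mathrm{Var}_{P_x}(V)\le8H^2\qquad(V\in\mathcal V).\tag{8}$$
Let $D(x)=\max_{d\in\mathcal D}d(x)$, which is at least one. Eq. 8 implies $\mathrm{Var}_{P_x}(V)\le8H^2/D(x)$.

**(2)** The polytope $\mathcal D$ contains a strictly positive point. Let $\nu$ maximize $\sum_x\log\nu(x)$ over $\mathcal D$. First-order optimality gives
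$$\sum_x\frac{d(x)}{\nu(x)}\le J\qquad(d\in\mathcal D).\tag{9}$$
In particular, $\nu(x)\ge D(x)/J\ge1/J$.

Let $Q$ be the transition matrix under $P$ of the policy that takes action $a$ at $s$ with probability $\nu(s,a)/\bar\nu(s)$. Let $G=(I-\gamma Q)^{-1}$, with columns $G_y\in[0,H]^N$. Then $\rho_\nu G=\bar\nu$. Every $V\in\mathcal V$ can be written as $V=Gr$ with $r=(I-\gamma Q)V\ge0$.

**(3)** For a nonnegative vector $f$, let
$$\mathcal M_x(f)=\big(P_x\sqrt f\big)^2=\sum_{s,s'}P_x(s)P_x(s')\sqrt{f(s)f(s')} .$$
This functional is monotone, positively homogeneous, and at most $P_xf$. It is superadditive, by Cauchy–Schwarz applied to each square root. Define the row vectors
$$u_x(y)=\mathcal M_x(G_y),\qquad\mu_x^\circ=u_x(I-\gamma Q).\tag{10}$$

Since $G=I+\gamma GQ$, we have $G_y\ge\gamma\sum_{y'}G_{y'}Q(y',y)$. Applying $\mathcal M_x$ gives $u_x\ge\gamma u_xQ$, so $\mu_x^\circ\ge0$. Its sum is
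$$(1-\gamma)\sum_yu_x(y)\le(1-\gamma)P_xG\mathbf 1=1 .$$
For $V=Gr\in\mathcal V$, superadditivity gives $\mu_x^\circ V=u_xr\le\mathcal M_x(V)$. Hence
$$(P_x-\mu_x^\circ)V\ge\mathrm{Var}_{P_x}\big(\sqrt V\big)\ge\frac{\mathrm{Var}_{P_x}(V)}{8H}.\tag{11}$$
The last step holds because squaring is $2\sqrt{2H}$-Lipschitz on $[0,\sqrt{2H}]$.

**(4)** We use the standard inequality
$$\mathrm{Var}_p\big(\sqrt f\big)\le p(f\log f)-(pf)\log(pf)$$
for a distribution $p$ and $f\ge0$. It is trivial if $pf=0$. Otherwise scale so that $pf=1$. Jensen's inequality under the weights $p(s)f(s)$ then gives
$$p(f\log f)\ge-2\log\big(p\sqrt f\big)\ge1-\big(p\sqrt f\big)^2 .$$

The right side of the standard inequality equals $\psi(pf)-p\psi(f)$ for $\psi(t)=t\log(eH/t)$. This $\psi$ is concave and nondecreasing on $[0,H]$. Since $G_y\ge\gamma QG_y$, Eq. 7 applies with $d=\nu$ and $f=G_y$:
$$\sum_x\nu(x)\mathrm{Var}_{P_x}\big(\sqrt{G_y}\big)\le2\bar\nu(y)\log\frac{eH}{\bar\nu(y)}\le2L\bar\nu(y).$$
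By Eq. 10, $(P_x-\mu_x^\circ)V=\sum_yr(y)\mathrm{Var}_{P_x}(\sqrt{G_y})$. Multiplying the last display by $r(y)$ and summing over $y$ gives
$$\sum_x\nu(x)(P_x-\mu_x^\circ)V\le2L\,\bar\nu r=2L\,\rho_\nu V\le4HL.\tag{12}$$

**(5)** Let $z=\frac12\sqrt{J/L}$, and set
$$(\mu_x,\omega_x)=\begin{cases}(\mu_x^\circ,\ 0)&\text{if }D(x)\le z\nu(x),\\ (P_x,\ 8H^2/D(x))&\text{otherwise.}\end{cases}$$
The first two claims follow from Eq. 11 and step (1).

For the third claim, the terms of Eq. 12 are nonnegative, so pairs of the first kind contribute at most $8H\cdot z\cdot4HL$. By Eq. 9, pairs of the second kind contribute at most $8H^2J/z$. Each of these bounds equals $16H^2\sqrt{JL}$. ∎

The construction takes one concave maximization, $J$ linear programs and one matrix inversion.

### 7.2 Regularization Weights and Guarantee

For $\delta\in(0,1)$, let
$$L=\log(3N|A|H/\delta),\qquad n_0=2^{15}H^2(N+H)L,\qquad\mathcal X=\{x:c(x)\ge n_0\}.$$
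If some state has no pair in $\mathcal X$, output the zero matrix. Otherwise apply Lemma 1 with $P=\hat T$, and let $\lambda=\sqrt{Hm}$. For $x\in\mathcal X$, define
$$t_x=\sqrt{\frac{L}{c(x)}},\qquad\alpha_x=\frac{8Ht_x}{\lambda},\qquad\beta_x=\frac{t_x}{H}\Big(\frac{\omega_x}{\lambda}+3\lambda\Big),$$
$$\tilde T_x=(1-\alpha_x-\beta_x)\hat T_x+\alpha_x\mu_x.\tag{13}$$
Set $\tilde T_x=0$ for $x\notin\mathcal X$, and set $b=0$.

This has the form of Eq. 1 with $\epsilon_x=\alpha_x+\beta_x$. Since $\sqrt H\le\lambda\le H$ and $t_x\le1/(181H\sqrt{N+H})$, we have $\epsilon_x\le19\sqrt H\,t_x\le1/(8H)$. So the rows are valid, and
$$\|\tilde T_x-\hat T_x\|_1\le\frac1{4H}\qquad(x\in\mathcal X).\tag{14}$$

**Theorem 3.** *For every MDP and all counts with coverage $n\ge n_0$, the reward-blind regularizer of Eq. 13 satisfies, with probability at least $1-\delta$,*
$$\|V^*-V^{\hat\pi}\|\le210\,\min\big\{\sqrt H,\ (N|A|L)^{1/4}\big\}\sqrt{\frac{H^3L}{n}} .$$

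*Proof.* There are four steps. (1) We bound the sampling error at $V^*$. (2) We show that regularization dominates this error. (3) We bound the error in the model's optimal value. (4) We pass from the value to the policy.

**(1)** We use two concentration bounds for each $x\in\mathcal X$. The inequality $\Pr(\|\hat T_x-T_x\|_1>h)\le2^Ne^{-c(x)h^2/2}$ (Weissman et al., 2003) gives, with failure probability at most $e^{-L}$,
$$\|\hat T_x-T_x\|_1\le2\sqrt N\,t_x\le\frac1{4H}.\tag{15}$$
Let $\sigma_x^2=\mathrm{Var}_{T_x}(V^*)$. Bernstein's inequality gives, with failure probability at most $2e^{-L}$,
$$|(\hat T_x-T_x)V^*|\le t_x\sqrt{2\sigma_x^2}+Ht_x^2 .$$
Both bounds hold for all $x\in\mathcal X$ with probability at least $1-\delta$. We work on this event.

Rewards are at least one, so Eq. 15 gives $V^*(s)\ge1+\gamma T_xV^*\ge\gamma\hat T_xV^*$ for $x=(s,a)\in\mathcal X$. Hence $V^*\in\mathcal V$. Writing $\ell_x=\ell_x(V^*)$, we have
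$$\sigma_x^2\le T_x(V^*-\hat T_xV^*)^2\le\mathrm{Var}_{\hat T_x}(V^*)+H/4\le\ell_x+\lambda^2 .$$
Now use $\sqrt{2\sigma_x^2}\le\sigma_x^2/\lambda+\lambda/2$ and $Ht_x\le\lambda$ to obtain
$$|(\hat T_x-T_x)V^*|\le p_x,\qquad\text{where }p_x=t_x(\ell_x/\lambda+3\lambda).$$

**(2)** For $x\in\mathcal X$,
$$(\hat T_x-\tilde T_x)V^*=\alpha_x(\hat T_x-\mu_x)V^*+\beta_x\hat T_xV^* .$$
The first term is nonnegative, and $\hat T_xV^*\in[H,2H]$. Replacing $\hat T_xV^*$ by $H$ in the second term gives exactly $p_x$. So the expression lies in $[p_x,2p_x]$, and
$$0\le(T_x-\tilde T_x)V^*\le3p_x.\tag{16}$$
The left inequality also holds outside $\mathcal X$, where $\tilde T_x=0$. By monotonicity of the Bellman operator, the model's optimal value $\tilde V$ satisfies $0\le\tilde V\le V^*$.

**(3)** Let $W=V^*-\tilde V$, and let $\pi^*$ be the covered optimal policy. For $x=(s,\pi^*(s))$, Eqs. 14 and 16 give
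$$W(s)\le\gamma(T_x-\tilde T_x)V^*+\gamma\tilde T_xW\le3p_x+\gamma\hat T_xW+\frac{\|W\|}{4H}.$$
Iterating yields $W(s)\le3\sum_xd(x)p_x+\|W\|/4$, where $d\in\mathcal D$ holds the discounted visit counts of $\pi^*$ under $\hat T$ from $s$. On the support of $d$ we have $t_x\le\sqrt{L/n}$. Lemma 1 then gives
$$\sum_xd(x)p_x\le\sqrt{L/n}\,\big(32H^2m/\lambda+3H\lambda\big)=35\sqrt{H^3mL/n}.$$
Hence $\|W\|\le140\sqrt{H^3mL/n}$.

**(4)** For $x\in\mathcal X$, Eqs. 14–16 give
$$(\tilde T_x-T_x)\tilde V=-(T_x-\tilde T_x)V^*+(T_x-\tilde T_x)W\le\frac{\|W\|}{2H}.$$
For $x\notin\mathcal X$, the left side is nonpositive. Therefore, entrywise,
$$\tilde V-V^{\hat\pi}=\gamma(I-\gamma T_{\hat\pi})^{-1}(\tilde T_{\hat\pi}-T_{\hat\pi})\tilde V\le\|W\|/2 .$$
It follows that $\|V^*-V^{\hat\pi}\|\le\frac32\|W\|$. Since $J\le N|A|$, the theorem follows. ∎

For two actions, Thms. 2 and 3 match up to logarithmic factors. The upper bound holds at every state and uses no penalty. The lower bound holds for the average loss and allows any penalty.

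## 8 Discussion

**Extension to Regularizers That Use the Reward.** The same proof recovers the known reward-aware rate in our setting. Let $\bar V$ be the optimal value of the model in Eq. 13. On the event of Thm. 3, step (3) and $n\ge n_0$ give $\|\bar V-V^*\|\le\sqrt H$. Now regularize $\hat T$ afresh with
$$\mu_x=\hat T_x,\qquad\omega_x=2\mathrm{Var}_{\hat T_x}(\bar V)+2H,\qquad m=2 .$$
This amounts to a state-action-specific discount factor. We have $\omega_x\le8H^2$ and
$$\mathrm{Var}_{\hat T_x}(V^*)\le\omega_x\le4\mathrm{Var}_{\hat T_x}(V^*)+6H .$$
Eq. 8 then gives $\sum_xd(x)\omega_x\le38H^2\le32H^2m$. The proof of Thm. 3 uses the conclusions of Lemma 1 only at $V=V^*$, so it applies and gives price $300\sqrt L$. The polynomial factor in Thm. 2 is thus entirely due to not seeing the reward.

**Limitations.** Our results concern the leading term at large coverage. Thm. 3 needs $n\ge n_0$, and the instances in Thm. 2 need $n$ to exceed a polynomial in $N$, $H$, $\kappa$ and $\log(1/\delta)$. The lower bound uses the guarantee at two coverage levels, so it does not apply to a method designed for only one. It also assumes that the model keeps the original state space. With many actions, the upper bound carries a factor of up to $|A|^{1/4}$, and we do not know whether this is necessary. We have not optimized constants or run simulations, and we make no claim about performance on small data sets.

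## 9 Conclusion

State-action-specific weights do not by themselves protect a planner from uneven data. With equal row sums and no penalty, one poorly observed action keeps the loss from vanishing. A suitable regularization matrix with termination removes this problem at a price of $\min\{\sqrt H,N^{1/4}\}$ for two actions, up to logarithms. No choice of priors, discount factors or penalties made without the reward has a lower price.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Batra, N. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
- Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
- Buckman, J., Gelada, C., and Bellemare, M. G. The importance of pessimism in fixed-dataset policy optimization. *ICLR*, 2021.
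- Hu, H., Yang, Y., Zhao, Q., and Zhang, C. On the role of discount factor in offline reinforcement learning. *ICML*, 2022.
- Jiang, N., Kulesza, A., Singh, S., and Lewis, R. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- Kidambi, R., Rajeswaran, A., Netrapalli, P., and Joachims, T. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- Li, G., Yan, Y., Chen, Y., and Fan, J. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
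- Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Ng, A. Y. and Russell, S. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., and Russell, S. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.
- Rathnam, S., Parbhoo, S., Pan, W., Murphy, S. A., and Doshi-Velez, F. The unintended consequences of discount regularization: Improving regularization in certainty equivalence reinforcement learning. *ICML*, 2023.
- Rathnam, S., Parbhoo, S., Swaroop, S., Pan, W., Murphy, S. A., and Doshi-Velez, F. Rethinking discount regularization. *JMLR*, 25(255), 2024.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Inequalities for the L1 deviation of the empirical distribution. HP Labs technical report, 2003.
- Yin, M. and Wang, Y.-X. Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*, 2021.
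- Yu, T., et al. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

## A Proof of Proposition 1

Let $q=1/H$, $\tau=\frac14\min\{1,\sqrt{H/k}\}$ and $g=\gamma\tau/8$. The states are a fork $f$ and two absorbing states $s^+$ and $s^-$. Define two instances $(T^\pm,R^\pm)$ as follows.

- Both actions stay at $f$ with probability $1-q$.
- Action 0 moves from $f$ to each absorbing state with probability $q/2$.
- Action 1 moves from $f$ to $s^\pm$ with probability $q(1-\tau)/2$ and to $s^\mp$ with probability $q(1+\tau)/2$.
- Action 0 earns $3/2$ at $f$, $7/4$ at $s^\pm$ and $5/4$ at $s^\mp$.
- Action 1 earns $3/2+g$ at $f$ and $1$ elsewhere.

Give $(f,1)$ count $k$ and every other pair count $n$.

In both instances the policy $\pi_0$ that always takes action 0 is optimal, so the counts have coverage $n$. Action 1 has gap $\gamma\tau/4-g=g$ at $f$ and gap at least $1/4$ elsewhere. Starting from $f$, the expected discounted time spent there is $H/(1+\gamma)\ge H/2$. Every deterministic policy other than $\pi_0$ therefore has loss at least $gH/6\ge\tau H/96$, which is the claimed amount.

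Fix a data set, and hence a model. The rewards for which $\pi_0$ is optimal in that model form a convex set, since they are described by linear inequalities (Ng and Russell, 2000). Under $(R^++R^-)/2$, action 0 earns $3/2$ everywhere. The row sums are equal, so $\pi_0$ has constant value in the model, and action 1 at $f$ has advantage $g>0$. Thus, on every data set, the planner fails to return $\pi_0$ for at least one of $R^+$ and $R^-$.

The Kullback–Leibler divergence between the two data distributions is
$$kq\tau\log\frac{1+\tau}{1-\tau}\le\frac83kq\tau^2\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. The failure probabilities in the two instances therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
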